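# Multi-Hop Recall in Mamba: The Trade-off Between Depth and State Size

Claude

*Autonomous unpublished manuscript*

## Abstract

One selective State-Space Model (SSM) layer solves the Induction Heads task with size polynomial in the vocabulary size $V$. We determine the cost of chaining $k$ such recalls. Specifically: (i) we prove that Mamba can perform pointer doubling, so that $\lceil\log_2k\rceil+1$ layers of polynomial width solve $k$-hop Induction Heads; (ii) for $V\ge k^2$, long inputs and fixed precision, we show that the optimal width with $L$ layers is $V^{\Theta(k^{1/(L-1)})}$; (iii) we show that every diagonal SSM with polynomially many state bits needs $\Omega(\log k)$ layers, even with complex gates. The lower bounds are unconditional, allow arbitrary nonlinearities and positional encodings, and force vanishing accuracy on an explicit distribution. One non-diagonal linear layer solves the task with $O(kV\log V)$ bits, so the superpolynomial cost is due to diagonality.

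## 1 Introduction

Input selectivity lets Mamba (Gu & Dao, 2023; Dao & Gu, 2024) decide at each step which parts of its state to overwrite. Huang et al. (2025) used this mechanism to solve Induction Heads in one layer. Their Mamba-$\Delta^\top$ mixer gives each token a column of the state, and freezes that column until the token returns. They proposed $k$-hop Induction Heads, where each recalled token becomes the next query, as the next task to understand.

Stacking their construction handles one hop per layer. Communication lower bounds make this look optimal, in contrast with the $O(\log k)$ layers that suffice for Transformers (Sanford et al., 2024; Zubić et al., 2026). Those bounds, however, apply only to states too small to hold a table indexed by the vocabulary, and even the one-hop solution holds such a table. For larger states, two questions remain: (i) can a Mamba layer contribute more than one hop? (ii) can a moderately larger state replace depth altogether?

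We answer (i) positively: one layer can multiply the number of hops by $m+1$, at width about $(kV)^{m+2}$. We answer (ii) negatively, by showing that this exponential price is necessary. Our contributions are the following.

- We construct an $L$-layer Mamba model of width $(kV)^{O(k^{1/(L-1)})}\log^2T$ that solves the task on all inputs of length at most $T$ (Section 4).
- We prove a matching lower bound for gates in $[0,1]$ at fixed precision (Section 5).
- We prove a lower bound of $V^{\Omega(k^{1/(2L)})}$ state bits for all stable diagonal SSMs. The optimal depth at polynomial size is therefore $\Theta(\log k)$ (Section 5).

## 2 Related Work

**Multi-Hop Recall.** Sanford et al. (2024) introduced the task and solved it with a Transformer of depth $\lfloor\log_2k\rfloor+2$. They also showed that a recurrent network needs $k$ layers or width $\Omega(T/k^6)$, using a vocabulary that grows with $T$. Zubić et al. (2026) gave a one-function-per-layer SSM for function composition, with a lower bound for shallower models that is at most linear in the domain size. Both arguments also apply to non-diagonal recurrences, so they cannot give superpolynomial bounds here (Proposition 1). Koren et al. (2026) studied one-hop recall capacity through hashing. Yu et al. (2026) found empirically that looping helps Mamba on multi-hop induction.

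**Expressivity of Diagonal SSMs.** Known limitations concern group word problems (Merrill et al., 2024; Shakerinava et al., 2026) and languages that are not star-free (Sarrof et al., 2024). For fixed $k$, our task is star-free (Altabaa et al., 2026), so these obstructions do not apply to it.

**Techniques.** Our construction uses cover-free families (Kautz & Singleton, 1964; Stinson et al., 2000), in the spirit of the color reduction of Linial (1992). Our lower bound is a round elimination argument (Miltersen et al., 1998). It uses the standard information bound for indexing, and error reduction by additive sharing (Maurer et al., 2007). The shape of the trade-off recalls small-distance connectivity in bounded-depth circuits (Chen et al., 2016), although the model and proof are different.

## 3 Preliminaries: Multi-Hop Recall and Diagonal SSMs

**Task $k$-hop Induction Heads.** The tokens $x_1,x_2,\dots$ lie in $\{0,\dots,V-1\}$. Define
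$$\operatorname{last}_t(a)=\max\{s\le t: x_{s-1}=a\},\qquad \pi(t)=\operatorname{last}_t(x_t).$$
The target at time $t$ is $x_{\pi^k(t)}$, or a blank if some hop is undefined. The case $k=1$ is Induction Heads.

**Model.** A *diagonal model* with $L$ layers, width $n$, precision $p\ge1$ and window $K\ge2$ starts from fixed states and evolves by
$$h^\ell_t=a^\ell_t\odot h^\ell_{t-1}+b^\ell_t\in\mathbb C^n,\qquad \ell=1,\dots,L.\tag{1}$$
The rest of the network sees $h^\ell_t$ through a *reading* $\tilde h^\ell_t$, which may be any vector with $\|\tilde h^\ell_t-h^\ell_t\|_\infty\le2^{-p}$. A *run* is one choice of all the readings.

- The pair $(a^\ell_t,b^\ell_t)$ is an arbitrary function of $t$, the last $K$ tokens, and the last $K$ readings of the layers below $\ell$.
- The prediction is an arbitrary function of $t$, the last $K$ tokens, and the last $K$ readings of all layers.
- The gates are stable: $\|a^\ell_t\|_\infty\le1$. We fix the scale by requiring $\|b^\ell_t\|_\infty\le2$, and $\|h^\ell_t\|_\infty\le1$ in every run of the length considered.

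The model is *correct* on an input if its final prediction is right in every run. It is *real-gated* if all gates lie in $[0,1]$.

Mamba, Mamba-2 and Mamba-$\Delta^\top$ are real-gated, with $n$ the number of entries of the state matrix. S4D is a diagonal model with complex gates. The arbitrary functions absorb MLPs, gate branches, residual connections and positional encodings. The window absorbs convolutions and sliding-window attention. A continuous network that is right with a strict margin is, after rescaling, correct at some finite precision. The definition excludes solutions that depend on a particular pattern of rounding errors.

The task itself needs little memory.

**Proposition 1.** *One linear recurrence with input-dependent, non-diagonal $0/1$ transition matrices solves $k$-hop Induction Heads at all lengths, with $O(kV\log V)$ binary coordinates.*

*Proof.* Store in binary the table $F_t[a,i]=x_{\pi^i(\operatorname{last}_t(a))}$ for $0\le i<k$. At step $t$, only row $x_{t-1}$ changes. If $x_t\ne x_{t-1}$, it becomes $x_t$ followed by the first $k-1$ entries of row $x_t$. Otherwise it becomes $(x_t,\dots,x_t)$. The target is $F_t[x_t,k-1]$. ∎

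This update copies one part of the state to another, which (1) cannot do.

## 4 Logarithmic-Depth Mamba Can Solve $k$-hop Induction Heads

**Theorem 1.** *For all $k,L,V,T\ge2$, there is an $L$-layer model with gates in $\{0,1\}$, precision $2$, window $2$ and width*
$$n=O\!\left((4kV)^{\lceil k^{1/(L-1)}\rceil+1}\log^2(TV)\right)$$
*that is correct on every input of length at most $T$. In particular, $\lceil\log_2k\rceil+1$ layers of width $O(k^3V^3\log^2(TV))$ suffice. The pointwise maps are Boolean circuits of size $\operatorname{poly}(n)$ that receive $t$ in binary.*

*Proof sketch.* Suppose one layer knows the *live* positions, namely those reachable within $j$ hops from some query. The next layer has one register for each set $H$ in a fixed family of sets of positions. Register $H$ copies the live set whenever no live position is in $H$, and is frozen otherwise.

Take a chain of $(m+1)j$ hops and mark $m$ of its positions, spaced $j$ apart. From the oldest mark onward, some mark is always live. Choose $H$ to contain the marks and to avoid the positions that were live just before the oldest mark. Its register freezes at exactly that moment, and so preserves the oldest $j$ hops. A cover-free family supplies such an $H$ for every chain. The full proof is in Appendix A. ∎

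**Remark 1.** Each bit can be stored in one S6 channel $h_t=e^{-\Delta_t}h_{t-1}+\Delta_t\hat x_t$. To write a bit $\beta$, take $\Delta_t=\operatorname{SoftPlus}(W)$ and $\hat x_t=\beta/\Delta_t$. To freeze it, take $\Delta_t=\operatorname{SoftPlus}(-W)$ and $\hat x_t=0$. The error is $O(Te^{-W})$. The pointwise maps can be ReLU networks placed between the mixers. Throughout, depth counts recurrent layers.

## 5 Shallow Mamba Needs a Superpolynomial State

In both theorems, $c>0$ is an absolute constant, $V\ge k^2$ and $K\le2^V$. Each distribution depends only on $V,k,L,K$, and its inputs have length at most $KV^k$.

**Theorem 2.** *For $L\ge2$, there is an explicit distribution on which every real-gated $L$-layer model with*
$$n\,2^p\le V^{\,c\,k^{1/(L-1)}-11}$$
*is correct with probability at most $2V^{-1/5}$.*

The next result allows complex gates and very high precision, at the price of a factor of about two in the depth.

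**Theorem 3.** *For $L\ge1$, there is an explicit distribution on which every diagonal $L$-layer model with*
$$n\,p\le V^{\,c\,k^{1/(2L)}-11}$$
*is correct with probability at most $2V^{-1/5}$.*

*Proof sketch.* The input describes a sliding puzzle, and each hop undoes one move of one tile. We build words that cyclically shift a row of tiles while hiding the shift from the first $\ell$ layers.

To hide the shift from one more layer, we route the row to a random leaf of a large tree, shift it there, and route it back. Other tiles undergo decoy shifts at all other leaves. The routing uses shifts that are already hidden, so the lower layers cannot tell the new layer which leaf matters. A tree of depth $2d$ has $V^{\Omega(d)}$ leaves, but multiplies the number of moves of a routed tile by only $O(d)$.

A layer that merely adds its inputs cannot retain a random leaf. A real-gated layer is almost additive on most subtrees, because each coordinate can only forget so much before earlier subtrees stop mattering. For general gates we use two rounds: the first hides the products of the gates, and the second hides the remaining sum. The full proofs are in Appendix B. ∎

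**Corollary 1.** *Let $k$ be large, $V\ge k^2$, $K=2$ and $2V^k\le T\le2^V$. Consider models that are correct on all inputs of length at most $T$.*

1. *Let $L\ge2$ and $2\le p\le\log_2V$. Whenever $k^{1/(L-1)}$ exceeds an absolute constant, the least width of a real-gated $L$-layer model is $V^{\Theta(k^{1/(L-1)})}$.*
2. *For every fixed $A\ge7$, the least depth of a diagonal model with $np\le V^A$ is $\Theta(\log k)$.*

*Proof.* Theorem 1 gives both upper bounds, and Theorem 2 gives the first lower bound. Theorem 3 forces $ck^{1/(2L)}<A+11$, which gives the second. ∎

**Remark 2.** In the runs we construct, everything the model reads at the end of the input is almost independent of the answer. The bounds therefore persist if it generates a chain of thought after the input.

## 6 Conclusion and Future Work

Selective freezing lets Mamba follow $k$ hops in logarithmic depth, and no diagonal SSM of polynomial size can do asymptotically better. For real gates at fixed precision, we determined the exponent of the width up to a constant factor.

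For complex gates or high precision, the exponent lies between orders $k^{1/(2L)}$ and $k^{1/(L-1)}$, and we leave this gap open. Our constants are not optimized, so the lower bounds are asymptotic statements. It also remains open whether the factor $\log^2T$ can be removed, and whether training finds the construction.

## A Proof of Theorem 1

Let $m=\lceil k^{1/(L-1)}\rceil-1$. The *record* of a position $s\ge2$ is $(s,x_{s-1},x_s)$. The *live set* is
$$\mathcal S_j(t)=\{\pi^i(\operatorname{last}_t(a)):0\le a<V,\ 0\le i<j\},$$
with undefined terms omitted. It has at most $jV$ elements, all at most $t$.

Any collection of true records that includes those of $\mathcal S_j(t)$ determines $\mathcal S_j(t)$. Indeed, we can evaluate each defining maximum over the collection, because the true maximizer is present whenever it exists. The records of $\mathcal S_k(t)$ and the token $x_t$ determine the target.

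**Lemma 1 (cover-free family).** *There is a family $\mathcal H$ of $O((4kV)^{m+1}\log T)$ subsets of $[T]$ with the following property. For all disjoint $P,Q\subseteq[T]$ with $|P|\le m$ and $|Q|\le kV$, some $H\in\mathcal H$ contains $P$ and avoids $Q$. Membership in each $H$ has circuits of size $\operatorname{poly}(kV,\log T)$.*

*Proof.* Include positions in $H$ with probability $2^{-\lceil\log_2(2kV)\rceil}$, and $(m+kV)$-wise independently. A random polynomial of degree less than $m+kV$ over a binary field achieves this, and gives the circuits. A fixed pair $(P,Q)$ is served with probability at least $\frac12(4kV)^{-m}$. There are at most $(T+1)^{m+kV}$ pairs, and $m\le k$. Independent repetition and a union bound finish the proof. ∎

**First layer.** Keep one register per token. At time $t\ge2$, overwrite register $x_{t-1}$ with the record of $t$. This layer holds the records of $\mathcal S_1(t)$. It is the construction of Huang et al. (2025), with positions added.

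**Later layers.** Suppose the previous layer determines the records of $\mathcal S_j(t)$ at every time $t$, where $j\le k$. Keep one register for each $H\in\mathcal H$, initially empty. If $\mathcal S_j(t)\cap H=\emptyset$, overwrite it with the records of $\mathcal S_j(t)$. Otherwise leave it unchanged. These are updates of the form (1), with gates $0$ and $1$ respectively.

**Lemma 2.** *At time $t$, these registers together hold all records of $\mathcal S_{(m+1)j}(t)$.*

*Proof.* Write $s_i=\pi^i(\operatorname{last}_t(a))$ and $s_{-1}=t+1$. Consider a defined $s_q$ with $q<(m+1)j$. The sequence $(s_i)$ is nonincreasing, and is constant after its first repetition. We may therefore assume $s_0>\dots>s_q$.

If $\operatorname{last}_{u'}(b)=s$, then $\operatorname{last}_u(b)=s$ for all $s\le u\le u'$. Hence, for $0\le i\le q$,
$$s_i\le u<s_{i-1}\quad\Longrightarrow\quad \mathcal S_j(u)\text{ contains every defined term among }s_i,\dots,s_{i+j-1}.\tag{2}$$

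If $q<j$, take any $H$ that avoids $\mathcal S_j(t)$. Otherwise let $r=\lfloor q/j\rfloor\le m$, and set
$$P=\{s_{j-1},s_{2j-1},\dots,s_{rj-1}\},\qquad u_0=s_{rj-1}-1,\qquad Q=\mathcal S_j(u_0).$$
Every element of $P$ exceeds $u_0$, so $P$ and $Q$ are disjoint. Take $H$ from Lemma 1. Its register is overwritten at time $u_0$ with the records of $Q$, and $s_q\in Q$ by (2) with $i=rj$.

Each $u\in(u_0,t]$ satisfies $s_i\le u<s_{i-1}$ for some $0\le i\le rj-1$. One of the indices $i,\dots,i+j-1$ belongs to $\{j-1,2j-1,\dots,rj-1\}$. By (2), $\mathcal S_j(u)$ meets $P\subseteq H$. The register is therefore unchanged through time $t$. ∎

By induction, layer $\ell$ determines the records of $\mathcal S_j(t)$ for $j=\min\{k,(m+1)^{\ell-1}\}$. At layer $L$, this equals $k$. A register has $O(kV\log(TV))$ bits, which gives the stated width. All states are binary, so rounding corrects reading errors of size $1/4$. The pointwise maps only compare records and test membership in $H$. ∎

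## B Proofs of Theorems 2 and 3

We write $\operatorname{TV}$ for total variation distance. The integers $w$, $d$ and $M=w^d$ are fixed in Appendix B.3.

### B.1 Recall as a Sliding Puzzle

Regard each token as a cell. Initially, cell $x_1$ is empty and every other cell holds a tile. If no two adjacent tokens are equal, step $t$ slides the tile in cell $x_t$ into the empty cell $x_{t-1}$.

**Lemma 3.** *If the tile that moves at time $t$ has moved before, its previous move was at time $\pi(t)$.*

*Proof.* Let the previous move be at time $s$. It put the tile in cell $x_{s-1}=x_t$. The tile occupies that cell at times $s,\dots,t-1$, so none of $x_s,\dots,x_{t-1}$ equals $x_t$. ∎

Our inputs start with $0$, and each word below leaves cell $0$ empty again.

- The *transfer* $[a\to b]$ is the word $b\,a\,0$. It exchanges the tiles in $a$ and $b$, and the tile from $a$ moves exactly once.
- The word $\mathrm{pad}$ is $(1\,0)^K$.
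- A *row* is a tuple $c=(c_i)_{i\in\mathbb Z_w}$ of distinct cells other than $0,1,2$. For disjoint rows, $[c\to c']$ is the concatenation of the transfers $[c_i\to c'_i]$.

A *shifter* $G$ of *cost* $\gamma$ has a set of workspace cells, which includes $0,1,2$. For each row $c$ outside the workspace and each *label* $\sigma\in\mathbb Z_w$, it specifies a random word $G(\sigma;c)$ of fixed length. This word uses only cells of $c$ and of the workspace. For every $i$, it carries the tile in $c_i$ to $c_{i+\sigma}$ in exactly $\gamma$ moves.

We use four constructions, each with fresh workspace cells. Products denote concatenation.

**Elementary shifter.** With a workspace row $q$, let
$$E(\sigma;c)=[c\to q]\,[q\to(c_{i+\sigma})_i]\,\mathrm{pad}.$$
Its cost is $2$.

**Routing tree over $G$.** Take the complete $w$-ary tree of depth $2d$, with a label $\xi_v\in\mathbb Z_w$ at each node. Reserve a $w\times w$ array of cells for each internal depth. For the array at the depth of $v$, write $Q_j$ for its rows and $Q^i$ for its columns. At a leaf, put $W(v;c)=G(\xi_v;c)$. At an internal node with children $vj$, put
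$$W(v;c)=[c\to Q_0]\ \prod_iG(\xi_v;Q^i)\ \prod_jW(vj;Q_j)\ \prod_iG(-\xi_v;Q^i)\ [Q_0\to c].$$
The tiles of $c$ are taken to row $Q_{\xi_v}$, shifted by child $v\xi_v$, and brought back. The other children do not touch them. The cost at the root is $(4d+1)\gamma+4d$.

**Timing tree.** Take the complete $M$-ary tree of depth $2$. Internal labels lie in $[M]$, and leaf labels lie in $\mathbb Z_w$. Reserve one row $Q$ for each internal depth. At a leaf, put $W(v;c)=E(\xi_v;c)$. At an internal node, put
$$W(v;c)=\prod_{j=1}^M X_j\,W(vj;Q)\,X'_j.$$
For $j=\xi_v$, take $X_j=[c\to Q]\,\mathrm{pad}$ and $X'_j=[Q\to c]\,\mathrm{pad}$. For all other $j$, both words are $[1\to2]^w\,\mathrm{pad}$. The cost at the root is $6$.

In either tree, following $v\mapsto v\xi_v$ from the root defines the *selected path*. The tiles are shifted by the label of the selected leaf. Let $\mathbb P$ be the law under which all labels are independent and uniform, and the copies of $G$ are independent given the labels. Let $\mathrm{Tree}(\sigma)$ be $\mathbb P$ conditioned on the selected leaf having label $\sigma$. This is a shifter.

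**Doubling.** The *double* of a tree is the shifter $\mathrm{Tree}(\tau)\,\mathrm{Tree}(\sigma-\tau)\,\mathrm{pad}$. Here $\tau$ is uniform, and the two trees are independent given $\tau$.

Both kinds of tree have the following properties.

- The word consists of *segments* $u_1,\dots,u_J$ at fixed positions. These are the copies of $G$ or $E$, the fixed row transfers, and the words $X_j,X'_j$.
- Each segment belongs to one node, and its law depends only on that node's label. Segments are independent given the labels. Each leaf has one segment.
- There are $M$ *middle nodes*, at half the depth. Each roots a subtree with $M$ leaves, which occupies a fixed time interval.
- The word determines all labels.

### B.2 What an Observer Learns

An *observer* is a process $Z_j=F_j(Z_{j-1},u_j)$ with deterministic maps $F_j$. Its *leak* on segment $j$ is the supremum, over all starting states $z$ and all pairs of labels, of the TV distance between the two laws of $F_j(z,u_j)$. Fixed words have leak zero.

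Suppose that, along every root-to-leaf path, the leaks of the segments belonging to the nodes of the path sum to at most $\alpha$. We call $\alpha$ the *path leak*. Fix $Z_0$, and write $Z=(Z_0,\dots,Z_J)$. The next two lemmas apply to both kinds of tree and to their subtrees.

**Lemma 4 (the path is hidden).** *Fix a depth, and let $v^*$ be the selected node at that depth. Let $\mathcal D$ consist of $Z$ and all segments in the subtrees rooted at that depth. Under $\mathbb P$, every node $v$ at that depth satisfies*
$$\operatorname{TV}\big(\operatorname{law}(\mathcal D\mid v^*=v),\operatorname{law}(\mathcal D)\big)\le\alpha.$$

*Proof.* The conditioning only fixes the labels of the strict ancestors of $v$. Couple the two experiments by using the same labels and segments at all other nodes. Generate the ancestors' segments in time order. While the observer states agree, couple each such segment so that the next states agree with maximal probability. The total probability of failure is at most $\alpha$. ∎

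**Lemma 5 (a sum misses the selected leaf).** *Let the tree have at least $M$ leaves. Let $Y=\sum_jg_j(Z,u_j)$, where the $g_j$ are arbitrary vector-valued functions. Suppose the part $Y_0$ of this sum that comes from leaf segments takes at most $2^s$ values. Then the laws of $(Z,Y)$ under $\mathrm{Tree}(\sigma)$ and $\mathrm{Tree}(\sigma')$ are at TV distance at most*
$$w\big(2\alpha+\sqrt{s/M}\big).$$

*Proof.* Work under $\mathbb P$. Let $U$ consist of the labels and segments of the internal nodes. The variable $U$ and the label–segment pairs of the leaves are mutually independent. They remain so given $Z=z$, since this event imposes the separate constraint $F_j(z_{j-1},u_j)=z_j$ on each segment. The chain rule for mutual information gives
$$\sum_{\text{leaves }v}I(\xi_v;Y_0\mid Z)\le H(Y_0\mid Z)\le s.\tag{3}$$

For a uniform label $\xi$ and any observation $O$,
$$\mathbb E\operatorname{TV}\big(\operatorname{law}(\xi\mid O),\mathrm{Unif}\big)=\frac1w\sum_\sigma\operatorname{TV}\big(\operatorname{law}(O\mid\xi=\sigma),\operatorname{law}(O)\big).\tag{4}$$
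Indeed, both sides equal the distance between the joint law and the product of its marginals.

Put $f(z,v)=\mathbb E[\operatorname{TV}(\operatorname{law}(\xi_v\mid Z,Y_0),\mathrm{Unif})\mid Z=z]$. Changing $\xi_v$ changes the law of $Z$ by at most $\alpha$. Thus (4), the triangle inequality and Pinsker's inequality give
$$\mathbb Ef(Z,v)\le\alpha+\sqrt{I(\xi_v;Y_0\mid Z)}.$$
By (3) and concavity, the average of this quantity over leaves is at most $\alpha+\sqrt{s/M}$. The selected leaf $v^*$ is uniform and $0\le f\le1$, so Lemma 4 yields
$$\mathbb Ef(Z,v^*)\le2\alpha+\sqrt{s/M}.$$

The leaf $v^*$ is a function of $U$, and $U$ is independent of the leaves given $Z$. Hence $\mathbb Ef(Z,v^*)$ is the left side of (4) for $\xi=\xi_{v^*}$ and $O=(Z,Y_0,U)$. Keeping the terms $\sigma$ and $\sigma'$ on the right side proves the stated bound for $O$. Finally, $O$ determines $(Z,Y)$. ∎

**Lemma 6 (doubling squares the leak).** *Regard each of the two trees in a double as one segment, labelled by its shift. If an observer has leak at most $\rho$ on each, then it has leak at most $4\rho^2$ on the double.*

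*Proof.* Let $P_\tau$ and $P'_\tau$ be the transition kernels of the two trees, with averages $\bar P$ and $\bar P'$. Then
$$\mathbb E_\tau\,P_\tau P'_{\sigma-\tau}-\bar P\bar P'=\mathbb E_\tau\,(P_\tau-\bar P)(P'_{\sigma-\tau}-\bar P').$$
Each factor on the right has rows of $\ell_1$ norm at most $2\rho$. So, for every $\sigma$, the final law is within TV distance $2\rho^2$ of a law independent of $\sigma$. The fixed pad cannot increase this distance. ∎

### B.3 The Hard Distribution

For Theorem 2, put $R=L-1$ and $S=n2^p$. For Theorem 3, put $R=2L$ and $S=np$. Set
$$w=\lfloor V^{1/5}\rfloor,\qquad d=\lfloor k^{1/R}/130\rfloor,\qquad M=w^d,\qquad \varepsilon=V^{-4}.$$
Take the constant in the theorems to be a sufficiently small $c\le1/780$. Since $S\ge1$, the hypothesis forces $k^{1/R}\ge11/c$. We may therefore assume that $d\ge1$ and that $k$ and $V$ are large. In particular,
$$M\ge V^{d/6}\ge V^{10}S.\tag{5}$$

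For Theorem 2, let $G_1$ be the double of the timing tree. For Theorem 3, let $G_0=E$. In both cases, $G_{r+1}$ is the double of the routing tree over $G_r$. Stop after $R$ such steps, and call the result $G$. Thus $G=G_L$ in the first case and $G=G_{2L}$ in the second.

- **Cost.** The initial cost is at most $12$, and each step multiplies $\gamma+1$ by at most $8d+2$. The final cost satisfies $\gamma\le13(10d)^R\le k$.
- **Cells.** Since $dR\le k/130$, we use at most $3+4w+2dRw^2\le V$ cells.
- **Length.** A tree has at most $5M^2$ segments. Each doubled tree multiplies the length by at most $11M^2\le V^d$, so $G$ has length at most $(6w+2K)V^{d(R+1)}$.

The input is $0$, followed by $G(\sigma;c)$ for a fixed row $(c_i)$ and uniform $\sigma$, followed by the first $k+1-\gamma$ tokens of $c_0\,0\,c_0\,0\cdots$. Its length $T$ is at most $KV^k$, so $\log_2T\le2V$.

The tile that starts in $c_{-\sigma}$ reaches $c_0$, and then moves at every step of the suffix. It makes $k+1$ moves in total. By Lemma 3, the final target is $c_{-\sigma}$.

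We will construct one run on each input. In it, the readings themselves obey (1), except that they are *adjusted* at the ends of certain trees. States and readings use the same $a^\ell_t,b^\ell_t$, so their difference cannot grow between adjustments.

The *$\ell$-configuration* consists of the last $K$ tokens and the last $K$ readings of layers $1,\dots,\ell$. The $0$-configuration has zero leak on any segment that ends with a pad.

It suffices to find a valid run in which the $L$-configuration has leak at most $\varepsilon$ on $G$. The prediction is a function of that configuration, because the suffix is fixed. It is then right with probability at most $1/w+\varepsilon\le2V^{-1/5}$.

Both proofs use one numerical estimate. Suppose an observer has leak at most $\varepsilon$ on each copy of the shifter below a routing tree. Its path leak is then at most $\alpha=(4dw+1)\varepsilon$, and $w\alpha\le V^{-3}$. Every sum below has $s=O(n(p+\log T))\le V^2S$. By (5), the bound of Lemma 5 becomes
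$$w\big(2\alpha+\sqrt{s/M}\big)\le3V^{-3}.\tag{6}$$

We write $[\cdot]_\eta$ for coordinatewise rounding to $\eta(\mathbb Z+i\mathbb Z)$.

### B.4 Real Gates: Proof of Theorem 2

We show by induction on $\ell$ that the $\ell$-configuration has leak at most $\varepsilon$ on every copy of $G_\ell$. Layer $\ell$ is adjusted only at the ends of the two trees of each such copy.

Fix one of these trees, and let $Z$ record the $(\ell-1)$-configuration at its segment boundaries. Its path leak is at most $\alpha$ by induction, and is zero when $\ell=1$. We drop the layer superscript, and set
$$\theta=2^{-p-4},\qquad\eta=2^{-p-1}/T.$$

**Step 1: Few subtrees are heavy.** Number the middle nodes $1,\dots,M$ in time order, and let $I_v$ be the interval of subtree $v$. In each coordinate, define
$$A_v=\prod_{t\in I_v}a_t,\qquad \mu_v=(1-A_v)\prod_{v'>v}A_{v'}.$$
Let $A$ be the product of the gates over the whole tree. Telescoping gives
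$$\sum_v\mu_v=1-\prod_vA_v\le1-A.\tag{7}$$

Call $v$ *heavy* if $\mu_v>\theta\sum_{v'}\mu_{v'}$ in some coordinate. At most $n/\theta$ nodes are heavy. The gates in $I_v$ are determined by the $(\ell-1)$-configuration at its start and the segments inside it. The heavy set is therefore a function of the variable $\mathcal D$ of Lemma 4.

Under $\mathbb P$, the selected middle node $v^*$ is thus heavy with probability at most $n/(\theta M)+\alpha$. Under any $\mathrm{Tree}(\sigma)$, this probability is at most
$$w\big(n/(\theta M)+\alpha\big)\le2V^{-3}.\tag{8}$$

**Step 2: The adjustment.** Define a vector $g^*$ as follows. Take the reading just before $I_{v^*}$, and add
$$Y=\sum_{t\in I_{v^*}}[b_t]_\eta.$$
Project each coordinate onto the disc of radius $2$. Then apply (1) from the end of $I_{v^*}$ to the end of the tree.

If $v^*$ is not heavy, set the reading at the end of the tree to $g^*$. Otherwise make no adjustment.

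**Step 3: The run is valid.** We prove by induction on time that each coordinate has reading error at most $8\theta+\eta t\le2^{-p}$.

Suppose this holds at the start of the tree. The unadjusted readings $g_t$ then have modulus at most $2$ throughout the tree. Across $I_{v^*}$, they change by
$$\sum_{t\in I_{v^*}}b_t-\sum_{t\in I_{v^*}}(1-a_t)g_{t-1}.$$
Projection onto the disc does not increase the distance to a point of the disc. At the end of $I_{v^*}$, the projected value therefore differs from the unadjusted one by at most
$$\min\Big\{4,\ 2\sum_{t\in I_{v^*}}(1-a_t)+\eta|I_{v^*}|\Big\}\le8(1-A_{v^*})+\eta|I_{v^*}|.$$
For $A_{v^*}<1/2$, this inequality follows from the first term of the minimum. Otherwise it follows from $\sum_t(1-a_t)\le-\ln A_{v^*}\le2(1-A_{v^*})$.

The remaining gates multiply the discrepancy by at most $\prod_{v>v^*}A_v$. If $v^*$ is not heavy, (7) shows that the adjustment has size at most
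$$8\mu_{v^*}+\eta|I_{v^*}|\le8\theta(1-A)+\eta|I_{v^*}|.$$
Meanwhile, the error present at the start of the tree has been multiplied by $A$. Since $8\theta A+8\theta(1-A)=8\theta$, the claimed bound is preserved.

**Step 4: The shift is hidden.** Fix any starting configuration. Condition on $v^*$ and on all labels and segments outside its subtree. The law of these data does not depend on $\sigma$. Given them, the subtree is distributed as $\mathrm{Tree}(\sigma)$ with $M$ leaves.

Both $g^*$ and the final $(\ell-1)$-configuration are now functions of $Y$ and of the $(\ell-1)$-configuration at the end of $I_{v^*}$. The vector $Y$ is a sum over segments of the form required by Lemma 5. Every subsum has coordinates on the $\eta$-grid with modulus at most $3T$, so $s=O(n(p+\log T))$. By (6), changing $\sigma$ changes the joint law of $g^*$ and that final configuration by at most $3V^{-3}$.

The actual reading equals $g^*$ except on the event bounded in (8). Hence the observer consisting of the $(\ell-1)$-configuration and the current reading of layer $\ell$ has leak at most $7V^{-3}$ on the tree. By Lemma 6, its leak after two trees is at most $196V^{-6}\le\varepsilon$.

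The final pad has length $2K$, so the entire $\ell$-configuration after it is a function of this observer's state before it. This completes the induction. ∎

### B.5 General Diagonal Gates: Proof of Theorem 3

We show by induction on $\ell$ that the $\ell$-configuration has leak at most $\varepsilon$ on every copy of $G_{2\ell}$. This holds for $\ell=0$, because $E$ ends with a pad. Assume it for $\ell-1$, drop the layer superscript, and put $\eta=2^{-p}/(13T^3)$.

**Step 1: Discretize the gates.** For each $|a|\le1$, there is $\kappa(a)\in\mathbb Z+i\mathbb Z$ with
$$\operatorname{Re}\kappa(a)\ge0,\qquad|\kappa(a)|=O(\eta^{-2}),\qquad|e^{-\eta\kappa(a)}-a|\le3\eta.$$
For $|a|\ge\eta$, round $-\eta^{-1}\log a$, and use that the exponential is $1$-Lipschitz on the left half-plane. For $|a|<\eta$, use $\kappa(\eta)$. We apply $\kappa$ coordinatewise. A product of at most $T$ gates is then approximated within $3\eta T$.

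**Step 2: Hide the gate products.** On a copy of $G_{2\ell-1}$, augment the $(\ell-1)$-configuration with the running sum $\sum_t\kappa(a_t)$. On each of the two trees, the increment is a sum as in Lemma 5, with $s=O(n(p+\log T))$. By (6) and Lemma 6, the augmented observer has leak at most $36V^{-6}\le\varepsilon$ on $G_{2\ell-1}$.

**Step 3: Hide the state.** Consider one of the two trees in a copy of $G_{2\ell}$. Let $\kappa_j$ be the sum of $\kappa(a_t)$ over its $j$-th segment. Let $Z_j$ consist of $\kappa_j$ and the $(\ell-1)$-configuration after that segment. By Step 2, this observer has path leak at most $\alpha$.

Segment $j$ acts on layer $\ell$ by a map $h\mapsto A_j\odot h+B_j$, which is determined by $Z_{j-1}$ and $u_j$. Let $g$ be the reading at the start of the tree. Adjust the reading at its end to
$$e^{-\eta\sum_j\kappa_j}\odot g+Y,\qquad\text{where}\quad Y=\sum_j\Big[e^{-\eta\sum_{j'>j}\kappa_{j'}}\odot B_j\Big]_\eta.$$

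Each summand of $Y$ is a function of $(Z,u_j)$. Every subsum lies on the $\eta$-grid and has modulus at most $3T$. The adjusted reading is a function of $(g,Z,Y)$. By (6), the $(\ell-1)$-configuration together with this reading has leak at most $3V^{-3}$ on the tree. Lemma 6 and the final pad give leak at most $\varepsilon$ for the $\ell$-configuration on $G_{2\ell}$.

**Step 4: The run is valid.** Inductively $\|g\|_\infty\le2$, and $\sum_j\|B_j\|_\infty\le2T$. One adjustment therefore has size at most
$$3\eta T\,(2+2T)+\eta T\le13\eta T^2.$$
There are at most $T$ adjustments, and stable gates do not amplify them. Every reading error is at most $13\eta T^3=2^{-p}$. This completes the induction, and the proof. ∎
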